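\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\allowdisplaybreaks
\begin{document}
\title{On the Optimality of Multi-Burst Joint Time and Concentration Modulation for Poisson Molecular Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joint time and concentration (JTAC) modulation carries information in the instant and the size of a burst of molecules. A transmitter could instead use an arbitrary release waveform. This paper shows that it gains nothing by doing so, provided that several bursts per slot are allowed. We consider a linear medium with a continuous impulse response and Poisson arrivals, under peak and average constraints on the amount released per slot. A block has any finite number of slots, and all inter-symbol interference within it is retained. We prove that the capacity over all waveforms is attained by finite trains of bursts. For a diffusion medium and a receiver that records arrival times, \emph{every} capacity-achieving input is such a train with probability one. The number of bursts is at most the number of slots plus twice the conditional variance of the information density. This follows from a dimension-free inequality for Poisson channels with a convex input set. For diffusion, with or without flow and degradation, the mean number of bursts per slot is $O(\log^2M)$, where $M$ is the peak constraint. This bound is uniform in the block length, the set of release times, the noise rate and the resolution of the receiver. The order is exact when release and arrival times are continuous and the noise rate and average-to-peak ratio are fixed: for large $M$, reaching even half of the capacity takes $\Omega(\log^2M)$ bursts per slot on average. Finally, for one-slot blocks with background noise, we give an explicit range of $M$ in which a single burst is exactly optimal.
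\end{abstract}

\section{Introduction}
In molecular communication (MC), a message controls how molecules are released into a medium. Most capacity results for MC begin by fixing the form of the release \cite{gohari}. In concentration based (CB) models, bursts occur at fixed instants and their sizes are modulated \cite{aminian,pic}. In timing based (TB) models, the sizes are fixed and the instants are modulated \cite{srinivas,farsad,rose}. Mirkarimi, Mirmohseni and Nasiri-Kenari \cite{jtac} combined the two in JTAC modulation, which sends one burst per slot and modulates both its instant and its size. They bounded the capacity of the resulting Poisson channel and reported sizable gains over CB and TB. They left inter-symbol interference (ISI) and flow for future work.

The structure of optimal inputs is well understood for scalar channels. Smith \cite{smith} used analyticity to show that the peak-limited Gaussian channel has a finitely supported optimal input. Discreteness is also known for the discrete-time Poisson channel \cite{shamai,cheraghchi} and the particle-intensity channel \cite{pic}. In several dimensions the method gives weaker conclusions \cite{chan}. It concerns how many signals are used, and does not describe the shape of each signal.

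Less is known about waveforms. On-off signals approach the capacity of the Poisson channel without a filter \cite{kabanov,davis}, and two-level signals approach that of the peak-limited filtered Gaussian channel \cite{owz}. In an MC example with a weakly reacting medium, releasing at two instants was found to be optimal \cite{abin}. If the receiver keeps only $n$ counts from a single slot, Carath\'eodory's theorem replaces any waveform by $n+1$ bursts. That bound grows with the resolution of the receiver and is void when arrival times are observed. The works closest to our method concern the boundary of the input set. At small amplitudes, optimal inputs of Gaussian channels lie on extreme points \cite{dytso1,dytso2}. Mattingly \emph{et al.} \cite{mattingly} observed numerically that information-maximizing priors favor low-dimensional boundaries, whose dimension grows as the noise falls.

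The comparison in \cite{jtac} raises a more basic question. Is modulating the times and sizes of bursts the best that a transmitter can do, and if so, how many bursts should it use? We answer both parts for Poisson arrivals, over blocks of $K$ slots with ISI, with peak constraint $M$ per slot.\newline
1) For every continuous response, the capacity over all waveforms is attained by trains of at most $K+2V$ bursts, where $V$ is the conditional variance of the information density. If arrival times are observed and the response has no dead time, as in diffusion, no other kind of input attains it (Theorem~\ref{th:main}).\newline
2) For diffusion with continuous release and arrival times, a fixed noise rate and a fixed average-to-peak ratio, any input that reaches half of the capacity uses $\Omega(\log^2M)$ bursts per slot on average as $M\to\infty$ (Theorem~\ref{th:lower}).\newline
3) For diffusion, the optimal trains in 1) use $O(\log^2M)$ bursts per slot on average, however long the block and however fine the time resolution at either end (Theorem~\ref{th:upper}).

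The main tool is Lemma~\ref{le:face}: an optimal signal lies on a face of the set of feasible arrival intensities whose dimension is at most $2V$. It holds at every signal level and in infinite dimension. We know of no earlier bound of this kind.

Section~\ref{sec:model} gives the model and Section~\ref{sec:opt} proves that burst trains are optimal. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the number of bursts from below and above. Section~\ref{sec:num} evaluates the single-burst regime, and Section~\ref{sec:conc} concludes.\newline
\textbf{Notation}: Logarithms are natural, $a_+=\max(a,0)$, and $D_{KL}$ is relative entropy. We write $|x|$ for the total mass of a nonnegative measure $x$, $\delta_t$ for a unit mass at $t$, and $*$ for convolution. $E_x$ and $\Var_x$ are taken given the input $x$. Integrals of intensities are over the block unless limits are shown.

\section{System Model}\label{sec:model}
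A block consists of $K\ge1$ slots of length $T_s$, and $T=KT_s$.\newline
Transmitter: Fix $0<\tau_x<T_s$ and a nonempty compact set $\T_0\subseteq[0,\tau_x]$. Release in slot $l$ is allowed on $\T_l=lT_s+\T_0$, for $0\le l<K$. Thus $\T_0$ may be a grid of $m$ instants, as in \cite{jtac}, or the whole interval. A \emph{waveform} is a nonnegative measure $x$ on $\bigcup_l\T_l$. An \emph{input} is a random waveform $X$ with
\begin{equation}\label{eq:con}
X(\T_l)\le M\ \text{ for all } l,\qquad E|X|\le KE_m,
\end{equation}
where $0<E_m\le M$. The waveforms that meet the peak constraints form a convex, weakly compact, metrizable set $\X$. Let $N(x)\le\infty$ be the number of points in the support of $x$. If it is finite, then $x=\sum_{j\le N(x)}a_j\delta_{t_j}$ is a \emph{burst train} with times $t_j$ and concentrations $a_j$. Let $S(x)\le K$ be the number of slots with $x(\T_l)=M$.\newline
Medium: The response $f$ is continuous and nonnegative on $\mathbb R$, and vanishes on $(-\infty,0]$. We call it a \emph{diffusion response} if
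\begin{equation}\label{eq:f}
f(u)=\eta\,u^{-3/2}\exp\Big(-\frac{c}{2u}-\beta u\Big),\qquad u>0,
\end{equation}
with $c,\eta>0$ and $\beta\ge0$. The L\'evy density of \cite{jtac} has $\beta=0$ and $\eta=\sqrt{c/2\pi}$, where $c=d^2/2D$ for distance $d$ and diffusion coefficient $D$. Uniform flow and first-order degradation change only $\eta$ and $\beta$.\newline
Receiver: Molecules arrive as a Poisson process of intensity $\lambda_0+x*f$, where $\lambda_0\ge0$ is the rate of noise molecules. The receiver either records all arrival times in $[0,T]$, which we denote by $n=\infty$, or counts the arrivals in $n$ sub-intervals per slot, of length $t_b=T_s/n$. In both cases the output may be taken to be a Poisson process $Y$ on $[0,T]$, with law $P_x$ and intensity
\begin{equation}
r_x(s)=\lambda_0+\int g(s,t)\,x(dt).
\end{equation}
For $n=\infty$, $g(s,t)=f(s-t)$. For finite $n$, $g(s,t)$ is the average of $f(\cdot-t)$ over the sub-interval that contains $s$, and the counts are a sufficient statistic.

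The capacity per block is $C_K=\sup I(X;Y)$, over inputs that satisfy \eqref{eq:con}. It is the operational capacity when the medium is cleared between blocks. Nothing is cleared between the slots of a block. Taking $K=1$, a finite grid $\T_0$, finite $n$ and $N(X)\le1$ gives the channel of \cite{jtac}.

For an input with output law $Q$, put
\begin{equation}
\ell_x=\log\frac{dP_x}{dQ},\qquad V(x)=\Var_x\ell_x(Y).
\end{equation}
Then $EV(X)$ is the conditional information variance, which at an optimal input defines the channel dispersion \cite{ppv}.

\begin{remark}
The Poisson law is exact if molecules are released as a Poisson process with mean measure $x$ and travel independently. For a transmitter that releases exact numbers of molecules, it is the approximation adopted in \cite{jtac}. Our theorems concern the Poisson law.
\end{remark}

\section{Optimality of Burst Trains}\label{sec:opt}
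\begin{theorem}\label{th:main}
The capacity $C_K$ is attained, and every input has $EV(X)<\infty$. Moreover:\newline
(a) Some capacity-achieving input satisfies
\begin{equation}\label{eq:maina}
N(X)\le K+2V(X)\quad\text{almost surely.}
\end{equation}
(b) Suppose that $n=\infty$ and that $f$ does not vanish identically on any interval $(0,\epsilon)$. Then every capacity-achieving input satisfies
\begin{equation}\label{eq:mainb}
N(X)\le S(X)+2V(X)\quad\text{almost surely.}
\end{equation}
\end{theorem}

The proof uses three lemmas. The first is the usual Kuhn--Tucker condition, which we verify for this input space.

\begin{lemma}\label{le:kkt}
$C_K$ is finite and attained. Let $X$ be an optimal input with output law $Q$. There are $\gamma\ge0$ and $C'$ such that
\begin{equation}\label{eq:kkt}
D_{KL}(P_x\|Q)-\gamma|x|\le C'\qquad\text{for all }x\in\X,
\end{equation}
with equality at $x=X$ almost surely.
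\end{lemma}
\begin{proof}
The map $x\mapsto r_x$ is continuous in the supremum norm, so $x\mapsto P_x$ is continuous in total variation. Let $P_{\rm ref}$ be the unit-rate Poisson law. Then
\[
I(X;Y)=E\!\int(r_X\log r_X-r_X+1)-D_{KL}(Q\|P_{\rm ref}).
\]
As functions of the input law, the first term is bounded and weakly continuous, and the divergence is lower semicontinuous. The feasible laws form a compact set, so the maximum is attained.

Capacity is concave and nondecreasing in the average budget. Let $\gamma\ge0$ be a supergradient at $KE_m$, and let $C'=C_K-\gamma KE_m$. Every law on $\X$ has $I-\gamma E|X|\le C'$, with equality for an optimal input. Mix the optimal law with a point mass at $x$ of weight $\epsilon$, and let $Q_\epsilon$ be the new output law. Since $E\,D_{KL}(P_X\|Q_\epsilon)\ge I(X;Y)$,
\[
C'\ge(1-\epsilon)C'+\epsilon\big(D_{KL}(P_x\|Q_\epsilon)-\gamma|x|\big).
\]
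Lower semicontinuity as $\epsilon\to0$ gives \eqref{eq:kkt}. The left side of \eqref{eq:kkt} has mean $C'$ at $x=X$, which gives the equality.
\end{proof}

Call a signed measure $v$ a \emph{free direction} at $x$ if $x\pm\epsilon v\in\X$ for some $\epsilon>0$. By convexity the free directions form a linear space. Put $u_v=\int g(\cdot,t)\,v(dt)$. Since $r_x\pm\epsilon u_v\ge0$, the function $\phi_v=u_v/r_x$ is bounded, with $0/0=0$. Let
\[
\mathcal H_x=\{\phi_v: v\text{ is free at }x\}\subseteq L^2(r_x\,ds).
\]
Note that $\phi_v=0$ in this space if and only if $u_v=0$ almost everywhere.

\begin{lemma}\label{le:face}
If equality holds in \eqref{eq:kkt} at $x$, then
\begin{equation}\label{eq:face}
\dim\mathcal H_x\le2V(x).
\end{equation}
\end{lemma}
\begin{proof}
We may assume $V(x)<\infty$. Norms and inner products are those of $L^2(r_x\,ds)$. For $\phi=\phi_v$ and small $|\epsilon|$, the likelihood ratio of $P_{x+\epsilon v}$ to $P_x$ is
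\[
\Lambda^\phi_\epsilon=\exp\Big(-\epsilon\int\phi\,r_x\Big)\prod_{s\in Y}\big(1+\epsilon\phi(s)\big).
\]
Let $Z_\phi$ be its second derivative in $\epsilon$ at $0$. Near $\epsilon=0$, the ratio and its first three derivatives are bounded by a constant times $3^{|Y|}$, which has all moments. This justifies the limits taken under expectations below.

The generating functional of the Poisson process gives
\begin{equation}\label{eq:gen}
E_x\big\{\Lambda^\phi_\epsilon\Lambda^{\phi'}_{\delta}\big\}=\exp\big(\epsilon\delta\langle\phi,\phi'\rangle\big).
\end{equation}
Differentiating, we obtain the familiar orthogonality relations of second-order Poisson integrals \cite[Ch.~12]{last}:
\begin{equation}\label{eq:orth}
E_xZ_\phi=0,\qquad E_x\{Z_\phi Z_{\phi'}\}=2\langle\phi,\phi'\rangle^2.
\end{equation}

Next,
\[
D_{KL}(P_{x+\epsilon v}\|Q)=D_{KL}(P_{x+\epsilon v}\|P_x)+E_x\{\Lambda^\phi_\epsilon\ell_x\}.
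\]
The first term on the right equals
\[
\int r_x\big[(1+\epsilon\phi)\log(1+\epsilon\phi)-\epsilon\phi\big]=\frac{\epsilon^2}{2}\|\phi\|^2+O(|\epsilon|^3).
\]
Add \eqref{eq:kkt} at $x+\epsilon v$ and at $x-\epsilon v$, and subtract twice the equality at $x$. The cost terms cancel, leaving
\[
\epsilon^2\|\phi\|^2+O(|\epsilon|^3)+E_x\{(\Lambda^\phi_\epsilon+\Lambda^\phi_{-\epsilon}-2)\ell_x\}\le0.
\]
Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives
\begin{equation}\label{eq:second}
\|\phi\|^2\le-E_x\{Z_\phi\ell_x\}\qquad\text{for all }\phi\in\mathcal H_x.
\end{equation}

Let $\phi_1,\dots,\phi_k$ be orthonormal in $\mathcal H_x$, and let $Z=\sum_iZ_{\phi_i}$. By \eqref{eq:orth}, $Z$ has mean $0$ and variance $2k$. Summing \eqref{eq:second} and using the Cauchy--Schwarz inequality,
\[
k\le-\Cov_x(Z,\ell_x)\le\sqrt{2k\,V(x)}.
\]
Hence $k\le2V(x)$.
\end{proof}

The third lemma bounds $V$ by the error of any estimate of the intensity.

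\begin{lemma}\label{le:var}
For any input, let $\hat r(s)=E\{r_X(s)|Y\}$. For almost every realization $x$ of $X$,
\begin{equation}\label{eq:poin}
V(x)\le E_x\int r_x\log^2(r_x/\hat r).
\end{equation}
If $\tilde r(s)>0$ is computed from $Y$ and independent randomness, then
\begin{equation}\label{eq:risk}
EV(X)\le4\,E\int\frac{(r_X-\tilde r)^2}{\tilde r}.
\end{equation}
\end{lemma}
\begin{proof}
The Poincar\'e inequality for a Poisson process of intensity $r$ \cite[Theorem 18.7]{last} states that
\[
\Var G(Y)\le E\int\big(G(Y+\delta_s)-G(Y)\big)^2r(s)\,ds
\]
for square-integrable $G$. Truncating $G$ does not increase the right side, so the inequality extends to integrable $G$. For almost every $x$, the divergence $D_{KL}(P_x\|Q)$ is finite and $\ell_x$ is integrable.

The density of $P_x$ relative to $P_{\rm ref}$ is $p_x(y)=e^{T-\int r_x}\prod_{s\in y}r_x(s)$, and that of $Q$ is $Ep_X(y)$. Adding a point at $s$ multiplies the first by $r_x(s)$ and the second by $\hat r(s)$. It therefore adds $\log(r_x(s)/\hat r(s))$ to $\ell_x$, which proves \eqref{eq:poin}.

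The logarithmic mean is at least the geometric mean, so
\begin{equation}\label{eq:lm}
a\log^2(a/b)\le(a-b)^2/b,\qquad a\ge0,\ b>0.
\end{equation}
With $r=r_X(s)$ we have
\[
r\log^2(r/\hat r)\le2r\log^2(r/\tilde r)+2r\log^2(\hat r/\tilde r).
\]
The first term is at most $2(r-\tilde r)^2/\tilde r$. Given $Y$ and the randomness of the estimate, the second has mean $2\hat r\log^2(\hat r/\tilde r)\le2(\hat r-\tilde r)^2/\tilde r$. By Jensen's inequality, this is at most the conditional mean of $2(r-\tilde r)^2/\tilde r$. This proves \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The intensities are uniformly bounded, so \eqref{eq:risk} with $\tilde r=1$ gives $EV(X)<\infty$. Fix an optimal input and a waveform $x$ with $V(x)<\infty$ at which \eqref{eq:kkt} is an equality. Almost every realization is of this kind.

(b) Suppose that the support of $x$ has at least $q$ points. Choose disjoint sets $B_1,\dots,B_q$ of positive $x$-measure, each within one slot. Consider the measures
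\begin{equation}\label{eq:v}
v=\sum_{i=1}^q\alpha_i\,x|_{B_i},\qquad\alpha_i\in\mathbb R,
\end{equation}
that satisfy $v(\T_l)=0$ whenever $x(\T_l)=M$. They are free at $x$, and they form a space of dimension at least $q-S(x)$.

The map $v\mapsto\phi_v$ is injective. Indeed, Titchmarsh's theorem \cite{titchmarsh} states that if $a,b\in L^1(0,T)$ and $a*b=0$ on $(0,T)$, then $a$ and $b$ vanish almost everywhere on initial intervals whose lengths sum to at least $T$. If $v*f=0$ on $[0,T]$, we may take $a(t)=v([0,t])$ and $b=f$. The hypothesis on $f$ forces $a=0$ on $[0,T)$, so $v=0$.

Lemma~\ref{le:face} now gives $q-S(x)\le2V(x)$, which is \eqref{eq:mainb}.

(a) We use an extreme-point reduction, as in representer theorems \cite{boyer}. Let $\mathcal F(x)$ be the set of $x'\in\X$ with $r_{x'}=r_x$ and $x'(\T_l)=x(\T_l)$ for all $l$. It is compact and convex, so it has an extreme point $x'$. Equality holds in \eqref{eq:kkt} at $x'$, and $V(x')=V(x)$. Form the measures \eqref{eq:v} from $x'$, now requiring $v(\T_l)=0$ for all $l$. If $u_v=0$, then $x'\pm\epsilon v\in\mathcal F(x)$ for small $\epsilon$, so $v=0$ by extremality. Lemma~\ref{le:face} gives $N(x')\le K+2V(x)$.

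For each integer $q$, the pairs $(x,x')$ with $x'\in\mathcal F(x)$ and $N(x')\le q$ form a compact subset of $\X^2$. Such a set has a Borel selection over its first projection \cite{krn}. Using the selection for $q=\lfloor K+2V(x)\rfloor$, we obtain an input $X'$ with $P_{X'}=P_X$ and $|X'|=|X|$. It has the same output law and mutual information as $X$, and it satisfies \eqref{eq:maina}.
\end{proof}

\begin{corollary}\label{co:one}
Let $K=1$ and $\lambda_0>0$, and put $\rho=4M^2\lambda_0^{-1}\int_0^{T_s}f^2$. The capacity is attained with at most $1+\rho$ bursts. If $\rho<1$, single-burst JTAC attains the capacity over all waveforms. If in addition the hypotheses of Theorem~\ref{th:main}(b) hold, every optimal input almost surely releases either nothing or one burst of size $M$.
\end{corollary}
\begin{proof}
Both $r_x-\lambda_0$ and $\hat r-\lambda_0$ are nonnegative, with squared $L^2$ norm at most $M^2\int_0^{T_s}f^2$. By \eqref{eq:poin} and \eqref{eq:lm},
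\[
2V(x)\le\frac{2}{\lambda_0}E_x\int(r_x-\hat r)^2\le\rho.
\]
Apply \eqref{eq:maina} and \eqref{eq:mainb}.
\end{proof}

\begin{remark}
The three lemmas hold for any closed convex subset of $\X$ that contains $0$. For example, suppose that the release rate is limited by $0\le dx/dt\le R$. A set of positive length on which $0<dx/dt<R$ would support infinitely many independent free directions. Under the hypotheses of Theorem~\ref{th:main}(b), every optimal input is therefore on-off.
\end{remark}

\begin{remark}
Identity \eqref{eq:gen} also holds for Gaussian likelihood ratios. So for a vector channel with additive standard Gaussian noise and a compact convex input set, almost every optimal signal $x$ lies on a face of dimension at most $2V(x)$. The Gaussian Poincar\'e inequality bounds $EV(X)$ by the minimum mean-square error, which is at most twice the capacity $C$ by the I-MMSE relation \cite{gsv}. The mean face dimension is thus at most $4C$, whatever the ambient dimension. For convex models, this is a rigorous form of the observation in \cite{mattingly}.
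\end{remark}

\section{Lower Bound on the Number of Bursts}\label{sec:lower}
From now on $f$ is a diffusion response, $M\ge3$ and $L=\log M$. The letter $A$ denotes a constant that depends only on $f$ and $T_s$ and may change from line to line.

\begin{theorem}\label{th:lower}
Let $f$ be a diffusion response, $n=\infty$, $\T_0=[0,\tau_x]$ and $E_m=\xi M$ with $0<\xi\le1$. There are $a,M_0>0$, depending only on $f,T_s,\tau_x,\lambda_0$ and $\xi$, such that for all $K$ and all $M\ge M_0$, every input with $I(X;Y)\ge C_K/2$ satisfies
\begin{equation}
EN(X)\ge aK\log^2M.
\end{equation}
\end{theorem}

We first record the smoothness of the response.

\begin{lemma}\label{le:smooth}
For all real $u$ and $s$, all integers $k\ge0$ and all $x\in\X$,
\begin{align}
|f^{(k)}(u)|&\le A\,k!\,(5k/c)^k(1+|u|)^{-3/2},\label{eq:d1}\\
|(x*f)^{(k)}(s)|&\le AM\,k!\,(5k/c)^k,\label{eq:d2}\\
|(x*f)'(s)|&\le AL^2\big((x*f)(s)+1\big),\label{eq:d3}
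\end{align}
where $0^0=1$.
\end{lemma}
\begin{proof}
Formula \eqref{eq:f} is analytic in the right half-plane. For $u>0$ and $|z-u|=u/2$, we have $|z|\ge u/2$ and $\operatorname{Re}(1/z)\ge2/(3u)$. Cauchy's estimate gives
\[
|f^{(k)}(u)|\le\eta\,k!\,(2/u)^{k+3/2}e^{-c/(3u)}.
\]
In particular $f$ is smooth at $0$. Since $(2/u)^ke^{-c/(6u)}\le(12k/(ec))^k\le(5k/c)^k$, we get \eqref{eq:d1}. Each slot has mass at most $M$, so summing over slots gives \eqref{eq:d2}.

For \eqref{eq:d3}, use $f'/f=c/(2u^2)-3/(2u)-\beta$. If $u\ge c/(4L)$, then $|f'(u)|\le AL^2f(u)$. If $0<u<c/(4L)$, then $|f'(u)|\le Ae^{-c/(4u)}\le A/M$. The second range contributes at most a constant, because $x([s-c/4,s])\le AM$.
\end{proof}

The next lemma shows that a burst carries $O(L)$ nats.

\begin{lemma}\label{le:quant}
For $n=\infty$, every input satisfies
\[
I(X;Y)\le A\,\big(EN(X)+K\big)\,L.
\]
\end{lemma}
\begin{proof}
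Divide each slot into $\lceil M\rceil$ equal parts. Move the mass of each part to its left end, and round it down to a multiple of $1/M$. Call the result $X^\circ$, and let $r^\circ=\lambda_0+X^\circ*f$. Mass moves by at most $T_s/M$, and rounding removes at most $2$ per slot. Hence \eqref{eq:d1} gives $|r_X-r^\circ|\le A$.

List the nonzero entries of $X^\circ$ slot by slot, ending each slot with a marker. This is a prefix-free description with at most $N(X)+K$ symbols, from an alphabet of size at most $2M^3+1\le M^4$. So the entropy of $X^\circ$ is at most $4L(EN(X)+K)$.

Given $X^\circ$, compare $P_X$ with the Poisson law of intensity $r^\circ+1$. Since $a\log(a/b)-a+b\le(a-b)^2/b$,
\[
I(X;Y|X^\circ)\le E\int\frac{(r_X-r^\circ-1)^2}{r^\circ+1}\le AK.
\]
The sum of these two bounds is at least $I(X;Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Appendix A shows that, for large $M$,
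\begin{equation}\label{eq:cap}
C_K\ge a'KL^3,
\end{equation}
where $a'>0$ and the threshold on $M$ do not depend on $K$. By Lemma~\ref{le:quant}, an input with $I(X;Y)\ge C_K/2$ has $EN(X)\ge a'KL^2/(2A)-K$.
\end{proof}

\begin{remark}
In the setting of Theorem~\ref{th:lower}, one burst per slot achieves only a fraction $O(1/\log^2M)$ of the capacity.
\end{remark}

\section{Upper Bound on the Number of Bursts}\label{sec:upper}
\begin{theorem}\label{th:upper}
Let $f$ be a diffusion response and $M\ge3$. For all $K$, $\T_0$, $n$, $\lambda_0$ and $E_m$, every input satisfies
\begin{equation}\label{eq:disp}
EV(X)\le AK\log^2M,
\end{equation}
where $A$ depends only on $f$ and $T_s$. Consequently the optimal inputs in Theorem~\ref{th:main} have $EN(X)\le K+2AK\log^2M$.
\end{theorem}

By \eqref{eq:risk}, it suffices to estimate the intensity well. The difficulty is that the loss is weighted by the unknown intensity, which can range from $0$ to order $M$ within one block. The following lemma deals with this.

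\begin{lemma}\label{le:est}
Divide $[0,T]$ into $B$ cells of length $h$. Let $\mathcal W$ be a $d_0$-dimensional subspace of $L^2[0,T]$ consisting of bounded functions. Suppose that for every $x\in\X$ and every cell $J$,
\begin{gather}
\sup_J\,(r_x+1/h)\le2\inf_J\,(r_x+1/h),\label{eq:cell}\\
h\inf_{w\in\mathcal W}\int(r_x-w)^2\le b.\label{eq:app}
\end{gather}
Then there is a randomized estimate $\tilde r>0$ such that, for every $x\in\X$,
\begin{equation}\label{eq:est}
E_x\int\frac{(r_x-\tilde r)^2}{\tilde r}\le2B+2b+224\,d_0.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $A_1$ be the constant in \eqref{eq:d3}, and put
\[
h_0=\min\{1,\ T_s,\ (\log2)/(A_1L^2)\}.
\]
For $h\le1$, the function $\log(\lambda_0+x*f+1/h)$ is $A_1L^2$-Lipschitz. So $\lambda_0+x*f+1/h$ varies by at most a factor $2$ on any interval of length $h_0$. Set $t_b=0$ if $n=\infty$.

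If $t_b\ge h_0/3$, take the receiver's sub-intervals as cells, and let $\mathcal W$ be the functions that are constant on each cell. Then \eqref{eq:cell} holds, $b=0$, and $B=d_0\le3T/h_0\le AKL^2$.

If $t_b<h_0/3$, take $h=T_s/\lceil3T_s/h_0\rceil$, so that $B\le AKL^2$. On a given cell, all values of $r_x+1/h$ are averages of $\lambda_0+x*f+1/h$ within one interval of length $h+2t_b\le h_0$. This gives \eqref{eq:cell}. Let $k=\lceil L\rceil$, and cut $[0,T]$ into $\lceil5ekT/c\rceil$ equal pieces. Let $\mathcal W$ be the functions that are polynomials of degree less than $k$ on each piece, so $d_0\le AKL^2$. By \eqref{eq:d2} and Taylor's theorem, $\lambda_0+x*f$ is uniformly within
\[
AM\Big(\frac{5k}{c}\Big)^k\Big(\frac{c}{5ek}\Big)^k=AMe^{-k}\le A
\]
of a member of $\mathcal W$. For finite $n$, replace each member of $\mathcal W$ by its sub-interval averages. This increases neither the dimension nor the error. Hence \eqref{eq:app} holds with $b\le AK$.

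In both cases, \eqref{eq:est} and \eqref{eq:risk} give \eqref{eq:disp}.
\end{proof}

Theorems~\ref{th:main}(b), \ref{th:lower} and \ref{th:upper} together give the following.

\begin{corollary}
In the setting of Theorem~\ref{th:lower}, every capacity-achieving input is almost surely a finite burst train, and
\[
EN(X)/K=\Theta(\log^2M)\qquad\text{as }M\to\infty,
\]
uniformly in the block length $K$.
\end{corollary}

\section{Numerical Results}\label{sec:num}
Corollary~\ref{co:one} can be evaluated in closed form. The L\'evy density has $\int_0^\infty f^2=1/(2\pi c)$, so $\rho\le2M^2/(\pi c\lambda_0)$. For one-slot blocks, single-burst JTAC is therefore exactly optimal when $M<\sqrt{\pi c\lambda_0/2}$, for all $m$, $n$, $T_s$ and $E_m$. Table~\ref{tab} lists this sufficient threshold for the values of $c$ used in \cite{jtac}. For example, let $c=2$\,s and $M=15$. One burst attains the capacity at $\lambda_0=100\,\mathrm{s}^{-1}$, and at most eight are needed at $\lambda_0=10\,\mathrm{s}^{-1}$.

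\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$c$ (s) & 0.1 & 1 & 2 & 3 & 4 & 5\\ \hline
$\lambda_0=10\,\mathrm{s}^{-1}$ & 1.25 & 3.96 & 5.60 & 6.86 & 7.92 & 8.86\\ \hline
$\lambda_0=100\,\mathrm{s}^{-1}$ & 3.96 & 12.53 & 17.72 & 21.70 & 25.06 & 28.02\\ \hline
\end{tabular}
\caption{Values of $M$ up to which Corollary~\ref{co:one} guarantees that one burst is optimal ($K=1$, L\'evy response).}
\label{tab}
\end{table}

\section{Conclusion}\label{sec:conc}
For linear molecular channels with Poisson arrivals, over finite blocks and under peak and average constraints, modulating the times and concentrations of finitely many bursts attains the capacity over all release waveforms. For diffusion with observed arrival times, it is the only way to attain it exactly. When release times are also continuous, and the noise rate and average-to-peak ratio are fixed, the mean number of bursts per slot has order $\log^2M$.

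We have not determined the optimal law of the times and concentrations, or the constant in front of $\log^2M$. The proof of Theorem~\ref{th:main} perturbs burst sizes continuously and uses the Poisson form of the output. Transmitters with exact molecule counts and receivers with nonlinear binding would need a different argument.

\appendices
\section{Proof of \eqref{eq:cap}}
We send independent concentrations on a fine grid and recover them with a deconvolution kernel, a standard device in statistics \cite{fan}. Throughout, $M$ is large, and no estimate depends on $K$.

Step 1) The input: Put
\[
\Delta=T_s\Big/\Big\lfloor\frac{T_sL^2}{200\pi c}\Big\rfloor,\qquad W=\frac{\pi}{\Delta},
\]
so that $\sqrt{2cW}\le L/10$. Each $\T_l$ contains $q=\lfloor\tau_x/\Delta\rfloor+1$ points of $\Delta\mathbb Z$, and $q$ has order $L^2$. Denote all $Kq$ points by $t_j$. Let $X=\sum_jU_j\delta_{t_j}$, with the $U_j$ independent and uniform on $[0,E_m/q]$. This input satisfies \eqref{eq:con}.

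Step 2) The kernel: The function
\[
\varphi(t)=e^{-L^2t^2/2}\,\frac{\sin Wt}{Wt}
\]
equals $1$ at $0$ and vanishes at the other points of $\Delta\mathbb Z$. Its transform is
\[
\Phi(z)=\int_{\mathbb R}\varphi(t)e^{zt}dt=\frac{\sqrt{2\pi}}{2WL}\int_{-W}^We^{(z+i\nu)^2/(2L^2)}d\nu.
\]
For $z=\theta+i\omega$ and $w=(|\omega|-W)_+$, it follows that
\[
|\Phi(z)|\le\sqrt{2\pi}\,L^{-1}e^{(\theta^2-w^2)/(2L^2)}.
\]
The Laplace transform of $f$ on $\operatorname{Re}z\ge0$ is
\[
F(z)=\eta\sqrt{2\pi/c}\;e^{-\sqrt{2c(z+\beta)}}.
\]
Define the real function
\[
\psi(s)=\frac1{2\pi}\int_{\mathbb R}\frac{\Phi(\theta+i\omega)}{F(\theta+i\omega)}e^{-(\theta+i\omega)s}d\omega.
\]
By Cauchy's theorem it does not depend on $\theta\ge0$. Taking $\theta=0$ shows that $\psi$ is bounded and that
\begin{equation}\label{eq:inv}
\int_0^\infty\psi(t+u)f(u)\,du=\varphi(t).
\end{equation}
Let $\theta_0=2L/(T_s-\tau_x)$. For $0\le\theta\le\theta_0$,
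\[
\sqrt{2c|z+\beta|}\le L/10+\sqrt{2cw}+O(\sqrt L).
\]
Also $\sqrt{2cw}-w^2/(4L^2)\le AL^{2/3}$. Hence
\[
|\Phi(z)/F(z)|\le M^{1/10+o(1)}e^{-w^2/(4L^2)}.
\]
Plancherel's identity at $\theta=0$ and direct integration at $\theta=\theta_0$ give
\begin{equation}\label{eq:psi}
\int_{\mathbb R}\psi^2\le M^{1/4},\qquad|\psi(s)|\le M^{1/8}e^{-\theta_0s}.
\end{equation}

Step 3) The rate: Let
\[
\hat U_j=\sum_{s\in Y}\psi(s-t_j)-\lambda_0\int_0^T\psi(s-t_j)\,ds.
\]
By \eqref{eq:inv},
\[
E\{\hat U_j|X\}=U_j-\int_T^\infty\psi(s-t_j)(X*f)(s)\,ds.
\]
Since $T-t_j\ge T_s-\tau_x$, \eqref{eq:d2} and \eqref{eq:psi} bound the last integral in absolute value by $AM^{9/8}e^{-2L}/\theta_0\le1$. The conditional variance of $\hat U_j$ is at most $(\lambda_0+AM)M^{1/4}$. Thus $E(\hat U_j-U_j)^2\le M^{4/3}$, and
\[
I(U_j;Y)\ge\log\frac{E_m}{q}-\frac12\log\big(2\pi eM^{4/3}\big)\ge\frac L4.
\]
The $U_j$ are independent, so $I(X;Y)\ge\sum_jI(U_j;Y)\ge KqL/4$. This proves \eqref{eq:cap}.

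\section{Proof of \eqref{eq:est}}
Fix $x$ and write $r=r_x$. All expectations are given $x$. Split $Y$ by fair coin flips into independent Poisson processes $Y'$ and $Y''$, each of intensity $r/2$. We use $Y'$ to choose weights and $Y''$ for a weighted least-squares fit.

Step 1) The weights: Let $\nu_J$ be the number of points of $Y'$ in cell $J$, and let $\mu_J$ be its mean. Put
\[
\bar r=\frac{\nu_J+1}{h}\ \text{ on }J,\qquad\zeta_J=\frac{\mu_J+1}{\nu_J+1}.
\]
The average of $r+1/h$ over $J$ is $(2\mu_J+1)/h$. So \eqref{eq:cell} gives, on $J$,
\begin{equation}\label{eq:lev}
r\ge(\mu_J-\tfrac12)/h,\qquad r/\bar r\le4\zeta_J.
\end{equation}
For a Poisson variable $\nu$ with mean $\mu>0$,
\[
E\frac1{(\nu+1)^2}\le E\frac{2}{(\nu+1)(\nu+2)}\le\min\Big\{1,\frac2{\mu^2}\Big\}.
\]
Hence $E\zeta_J^2\le(1+\sqrt2)^2<6$, and this also holds when $\mu_J=0$. Moreover $E\zeta_J^{-1}=1$ and $\min(1,\zeta)\ge1/(1+\zeta^{-1})$. Using Jensen's inequality for the second bound below, we get
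\begin{equation}\label{eq:zeta}
E\{\zeta_J\max(1,\zeta_J)\}\le7,\qquad E\min(1,\zeta_J)\ge\tfrac12.
\end{equation}

Step 2) The fit: Let $e_1,\dots,e_{d_0}$ be an orthonormal basis of $\mathcal W$ in $L^2(ds/\bar r)$, and set
\[
\check r=2\sum_ie_i\sum_{s\in Y''}\frac{e_i(s)}{\bar r(s)}.
\]
Given $Y'$, the mean of $\check r$ is the orthogonal projection of $r$ onto $\mathcal W$ in $L^2(ds/\bar r)$. The $i$-th coefficient has variance $2\int e_i^2r/\bar r^2$. Since $1/\bar r\le h$, \eqref{eq:app} and \eqref{eq:lev} give
\begin{equation}\label{eq:fit}
E\Big\{\int\frac{(r-\check r)^2}{\bar r}\Big|Y'\Big\}\le b+8\sum_J\zeta_J\kappa_J,
\end{equation}
where $\kappa_J=\sum_i\int_Je_i^2/\bar r$. Note that $\sum_J\kappa_J=d_0$.

The factors $\zeta_J$ and $\kappa_J$ are dependent, and we separate them as follows. Let $G_J$ be the Gram matrix over $J$ of a fixed basis of $\mathcal W$, and let $G_{-J}=\sum_{J'\ne J}G_{J'}/(\nu_{J'}+1)$. Then $\kappa_J=\chi_J(\nu_J+1)$, where
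\[
\chi_J(z)=\tr\big[(zG_{-J}+G_J)^{-1}G_J\big],\qquad z>0.
\]
Matrix inversion reverses the positive definite order. So $\chi_J(z)$ is nonincreasing, while $z\chi_J(z)=\tr[(G_{-J}+G_J/z)^{-1}G_J]$ is nondecreasing. With $\kappa_J^\circ=\chi_J(\mu_J+1)$, it follows that
\[
\kappa_J^\circ\min(1,\zeta_J)\le\kappa_J\le\kappa_J^\circ\max(1,\zeta_J).
\]
The variable $\kappa_J^\circ$ depends only on the counts in other cells, so it is independent of $\zeta_J$. By \eqref{eq:zeta},
\[
E\{\zeta_J\kappa_J\}\le7E\kappa_J^\circ\le14E\kappa_J.
\]
Substituting in \eqref{eq:fit},
\begin{equation}\label{eq:fit2}
E\int\frac{(r-\check r)^2}{\bar r}\le b+112\,d_0.
\end{equation}

Step 3) Positivity: Let $\tilde r=\max(\check r,\bar r/2)$. If $\tilde r=\check r$ or $r\ge\bar r/2$, then $|r-\tilde r|\le|r-\check r|$. Otherwise $0\le r<\tilde r=\bar r/2$. In either case,
\begin{equation}\label{eq:floor}
\frac{(r-\tilde r)^2}{\tilde r}\le\frac{2(r-\check r)^2}{\bar r}+\Big(\frac{\bar r}2-r\Big)_+.
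\end{equation}
By \eqref{eq:lev}, the integral of the last term over $J$ is at most $1+\frac12(\nu_J-2\mu_J)_+$. If $\mu_J>0$, then $(\nu_J-2\mu_J)_+\le(\nu_J-\mu_J)^2/(4\mu_J)$, which has mean $1/4$. If $\mu_J=0$, then $\nu_J=0$. So each cell contributes at most $2$ in expectation. Combining \eqref{eq:fit2} and \eqref{eq:floor} gives \eqref{eq:est}.
\end{document}
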